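# Sketching in a Random Metric: Flow Complexes with Near-Linearly Many Cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

The flow complex of $n$ points in $\mathbb{R}^d$ has one cell for each critical point of their distance function. In the worst case the number of cells is of order $n^{\lceil d/2\rceil}$. We show that this requires a special choice of the inner product. Fix $d$ and an arbitrarily small ball of inner products around the standard one, and draw an inner product uniformly from this ball. For every set of $n$ points, the expected number of critical points is then $O(n)$ if $d\le 3$, and $O(n\log^{d-2}n)$ if $d\ge4$. The same bounds hold for the size of the Čech persistence diagrams. In contrast, the Delaunay complex can have size of order $n^{\lceil d/2\rceil}$ for all inner products at once. It follows that, for every probability measure and almost every inner product, the flow complex of a sample has near-linearly many cells in expectation.

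## 1 Introduction

We ask how large a topological sketch of a data set has to be when nothing is known about the distribution of the data. Giesen, Kühne and Laue [14] sketch the support of a probability measure $\mu$ by the $\alpha$-flow complex of a sample. This complex has a cell for each critical point of the distance function whose value is at most $\alpha$. They recover the homotopy type of any compact support of positive reach, with no further condition on $\mu$. They point out that the flow complex is smaller than the $\alpha$-complex, and their rule for choosing $\alpha$ presumes that few critical points lie near the medial axis. However, they give no bound on the number of cells.

In a prescribed metric there is no good bound at this level of generality. Even a uniform sample from a union of disjoint circles can have of order $n^{\lfloor d/2\rfloor}$ critical points on the medial axis, see Section 7. But the metric need not be prescribed. The homotopy type of the support does not depend on the inner product, so we are free to choose one at random.

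**Random metric.** A positive definite matrix $Q$ defines the Euclidean norm $|v|_Q=(v^TQv)^{1/2}$. Using this norm is the same as applying the linear map $Q^{1/2}$ to the data. For $0<\eta\le 1/2$ we call $Q$ an *$\eta$-random metric* if it is uniformly distributed on the symmetric matrices with $\|Q-I\|\le\eta$, where $\|\cdot\|$ is the operator norm. Such a metric changes every distance by a factor between $1-\eta$ and $1+\eta$.

For $n\ge2$ let
$$\Phi_d(n)=\begin{cases} n & \text{if } d\le 3,\\ n\log^{d-2}n & \text{if } d\ge4.\end{cases}$$
Our main result (Theorem 9 and Corollary 10) is that *every* set of $n$ points in $\mathbb{R}^d$ has
$$O\big(\eta^{-d(d+1)/2}\,\Phi_d(n)\big)$$
critical points in expectation in an $\eta$-random metric. The implied constant depends only on $d$. The points themselves are critical, so the dependence on $n$ is optimal for $d\le3$, and optimal up to logarithms in every dimension. We assume nothing about density, spread or general position.

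The perturbation uses only $d(d+1)/2$ random numbers, and it preserves all affine relations among the points. In particular it is too weak to shrink the Delaunay complex. Our bound therefore has to exploit criticality itself.

The idea of the proof is the following. Each simplex is critical for some set of metrics, and we must bound the sum of the volumes of these sets. We translate each set by a matrix that depends on a rounded version of the shape of the simplex. Translation preserves volume. We show that, among the simplices at a given vertex, few of the translated sets can overlap.

**Related work.** Edelsbrunner and Pach [11] proved that the maximal $p$-th Betti number of a union of $n$ congruent balls in $\mathbb{R}^d$ is $\Theta(n^{\min\{p+1,\lceil d/2\rceil\}})$ for $0\le p<d$. Together with the upper bound theorem, this settles the worst-case number of critical points. It is quadratic already in $\mathbb{R}^3$. Their examples build on Lenz's construction for unit distances, which we also use in Section 7.

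Better bounds are known for well-distributed points. Expected numbers of critical points have been determined for Poisson processes [10] and, at small critical values, for samples from regular densities on Euclidean domains and on manifolds [4, 5]. Closest in spirit to our work are the results of Arnal, Cohen-Steiner and Divol [1, 2]. They show that a generic embedding of a compact manifold has finitely many critical points, and that dense, well-separated samples of it have boundedly many critical points away from the manifold. They also treat samples from positive bounded densities. There, genericity refers to the infinite-dimensional space of embeddings, and the constants depend on the manifold. We use only linear maps, and our constants are uniform over all point sets.

For arbitrary point sets one can construct filtrations of linear size that approximate the Vietoris–Rips or the Čech filtration [15, 17]. Accordingly, only linearly many holes persist over a fixed ratio of radii [9]. These results do not count short-lived features, whereas we count all critical points.

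Our model is a form of smoothed analysis [18] with one global perturbation in place of independent noise on the points. The translation argument is inspired by Minty's parametrization of monotone operators [16].

## 2 Distance Function

Throughout, $X\subset\mathbb{R}^d$ is a set of $n\ge2$ points. Constants in $O(\cdot)$ and $\asymp$ depend only on $d$. We write $|v|$ for the standard norm, and we use $|v|_A$ also for positive semidefinite $A$. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, the associated norm is $\|\cdot\|_F$, and $\operatorname{vol}$ is Lebesgue measure. We work in the convex body
$$\Omega=\{Q:\tfrac12 I\preceq Q\preceq 2I\},$$
which contains all values of an $\eta$-random metric.

**Distance function and offsets.** The distance function to $X$ in the metric $Q$ is
$$d_{X,Q}(c)=\min_{x\in X}|x-c|_Q .$$
Its sublevel set $X^Q_\alpha=\{d_{X,Q}\le\alpha\}$ is a union of $Q$-balls. The persistence diagrams of the filtration $(X_\alpha^Q)_{\alpha\ge0}$, over any field, are the *Čech persistence diagrams*. Their *size* is the total number of off-diagonal points in all degrees.

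**Critical points.** A point $c$ is *critical* if it lies in the convex hull of its nearest neighbors in $X$. Its *index* is the dimension of this hull. Let $N_k(X,Q)$ be the number of critical points of index $k$, and let $N(X,Q)=\sum_k N_k(X,Q)$.

**Critical simplices.** A *$k$-simplex* is an affinely independent set $\sigma\subseteq X$ of $k+1$ points. It is *$Q$-critical* if some point $c$ in the relative interior of $\operatorname{conv}\sigma$ has exactly the points of $\sigma$ as its nearest neighbors. The point $c$ is then the $Q$-circumcenter of $\sigma$.

## 3 Flow Complex

The cells of the flow complex are the stable manifolds of the critical points [13]. The $\alpha$-flow complex keeps the cells with critical value at most $\alpha$. For its relation to the union of balls see [8]. Thus $N(X,Q)$ bounds the number of cells for all $\alpha$ simultaneously.

We need the following consequence of [3, Corollaries 4.5 and 4.7], discrete Morse theory and the nerve theorem. Here general position means that every subset of at most $d+1$ points is affinely independent and has no further point on its smallest circumsphere.

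**Theorem 1. [Bauer and Edelsbrunner]** *Let $X$ be in general position in the metric $Q$. For every $\alpha\ge0$, the set $X_\alpha^Q$ is homotopy equivalent to a CW complex with one $k$-cell for each critical point of index $k$ and value at most $\alpha$. The size of the Čech persistence diagrams is at most $N(X,Q)$.* □

A change of metric does not remove affine dependencies, so we need a small extension.

**Lemma 2.** *For every $X$ and almost every $Q$, the nearest neighbors of each critical point form a $Q$-critical simplex, and the conclusions of Theorem 1 hold. In particular, $\sum_k(-1)^kN_k(X,Q)=1$.*

*Proof.* Consider a minimal affinely dependent subset of $X$, with $\sum a_x=0$, $\sum a_xx=0$ and all $a_x\ne0$. If it lies on a $Q$-sphere, then $\langle Q,\sum a_xxx^T\rangle=0$. Choose one of its points and split the others into two nonempty groups. By minimality, the chosen point lies in the affine hull of neither group. Hence a product of two affine functions vanishes at all points of the subset except the chosen one. This shows that $\sum a_xxx^T\ne0$. So for almost every $Q$ all cospherical subsets of $X$ are simplices.

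The barycentric coordinates of the circumcenter of a simplex are rational functions of $Q$. They are positive when $Q$ makes the simplex regular, and thus they are nonzero almost everywhere. This proves the first claim.

For such a $Q$, move $X$ slightly into general position. Critical simplices stay critical, since they are defined by strict inequalities. No new ones appear. Indeed, if $\sigma$ is critical for perturbations tending to zero, then a limit of its centers lies in $\operatorname{conv}\sigma$ and has $\sigma$ among its nearest neighbors in $X$. By the first claim, $\sigma$ is critical for $X$.

We may increase $\alpha$ slightly, without changing the Čech complex, so that it is not the radius of the smallest enclosing ball of any subset of $X$. A small perturbation then changes neither the Čech complex at $\alpha$ nor the list of critical simplices with value at most $\alpha$. By stability [7], a small enough perturbation cannot decrease the size of the diagrams. Hence both conclusions of Theorem 1 carry over to $X$. The last claim follows by taking $\alpha$ large. □

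**Simplices at a vertex.** We count critical simplices one vertex $x\in X$ at a time, and translate $x$ to the origin. For each $k$-simplex $\sigma=\{0,y_1,\dots,y_k\}$ with $k\geq1$ we fix an order of the vertices. Let $Y$ be the $d\times k$ matrix with columns $y_i$, and let $s_1\ge\dots\ge s_k>0$ be its singular values. We call $s_1/s_k$ the *aspect ratio* of $\sigma$ at $x$.

If $\sigma$ is $Q$-critical, its center is $c=Y\lambda$, where $\lambda=(\lambda_1,\dots,\lambda_k)$ is positive and $\lambda_0=1-\sum_{i\ge1}\lambda_i>0$. The function
$$h(y)=|y-c|_Q^2-|c|_Q^2=y^TQy-2c^TQy$$
vanishes on $\sigma$ and is positive on $X\setminus\sigma$. We call $x$ *heavy* if $\lambda_0\ge1/(k+1)$. Every critical simplex has a heavy vertex. Primed symbols always refer to a second simplex $\sigma'\ni0$ that is critical in a second metric $Q'$.

## 4 Shifting the Metric

Our counting arguments rest on the following observation.

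**Observation 3.** *Let $(A_i)$ be a countable family of measurable subsets of $\Omega$, and let $M_i$ be symmetric matrices of norm $O(1)$. If no matrix lies in more than $m$ of the sets $A_i+M_i$, then $\sum_i\operatorname{vol}A_i=O(m)$.*

Indeed, all the translates lie in one ball of bounded radius. We first show that the diameter of a critical simplex is almost determined by any one of its vertices.

**Lemma 4.** *Fix $x\in X$. Over all simplices at $x$ that are critical for some $Q\in\Omega$, the values of $s_1$ lie in $O(1)$ intervals of the form $(2^{i-1},2^i]$.*

*Proof.* We have $|y_i|_Q\le2|c|_Q$, so $|y_i|\le4|c|$ and $|c|\le s_1\le4\sqrt k\,|c|$. For two such simplices, the inequalities $h(y_i')\ge0$ and the equations $h'(y_i')=0$ give
$$2c^TQc'\le\sum_i\lambda_i'|y_i'|_Q^2\le4\sum_i\lambda_i'|y_i'|_{Q'}^2=8|c'|_{Q'}^2\le16|c'|^2 .$$
If the unit vectors in the directions of $c$ and $c'$ are within distance $1/8$, then $c^TQc'\ge|c||c'|/4$. Hence $|c|\le32|c'|$, and by symmetry $|c'|\le32|c|$. The unit sphere is covered by $O(1)$ sets of diameter $1/8$. □

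Now fix $x=0$ and $k\geq1$. The following data depend on $\sigma$ but not on a metric.

**Type.** Let $\tau_j$ be the power of two with $s_j\le\tau_j<2s_j$, and put $\tau_{k+1}=0$. The *type* of $\sigma$ is $(\tau_1,\dots,\tau_k)$.

**Labels.** On positive definite matrices we use the distance
$$\delta(G,G')=\min\{r\ge 0: e^{-r}G\preceq G'\preceq e^rG\}.$$
Fix a maximal set of matrices with mutual distances at least one, and call it the *net*. Closed balls are compact, and the isometries $G\mapsto AGA^T$ act transitively. So a ball of radius $O(1)$ contains $O(1)$ net points. For $1\le j\le k$ let
$$G_j=YY^T+\tau_j^2I,$$
and choose a net point $L_j$ with $\delta(G_j,L_j)\le1$. The *label* $L_j$ records the shape of $\sigma$ at resolution $\tau_j$.

**Shift.** Fix an orthonormal eigenbasis for each net point, ordered by decreasing eigenvalue. For $j<k$ let $H_j$ be the span of the first $j$ eigenvectors of $L_{j+1}$. Let $H_k$ be the span of $\sigma$. Write $P_j$ for the orthogonal projection onto $H_j^\perp$. Then
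$$\|P_jY\|\le4\tau_{j+1}\qquad(1\le j\le k).\tag{1}$$
For $j=k$ this is clear. For $j<k$ it holds because $YY^T\preceq eL_{j+1}$, and the $(j+1)$-st eigenvalue of $L_{j+1}$ is at most $2e\tau_{j+1}^2$.

We use the constants
$$\theta=1-\frac1{4(k+1)},\qquad\gamma=\frac1{4k(k+1)},\qquad\varepsilon=\frac{\gamma}{15},\qquad t=\frac8{1-\theta},$$
and define the *shift* of $\sigma$ as
$$M(\sigma)=t\,(P_1+\dots+P_k).$$

The next lemma is the core of the proof. It says that, once the shifted metric is known, the shape of a critical simplex at one resolution nearly determines its shape at the next.

**Lemma 5.** *Let $\sigma,\sigma'$ be $k$-simplices of the same type that are critical for $Q,Q'\in\Omega$, respectively, with $0$ as a heavy vertex of both. Assume that $Q+M(\sigma)=Q'+M(\sigma')$. Let $1\le j\le k$, and assume that*
$$L_i=L_i'\ \ (i\le j),\qquad\|L_j^{-1/2}(Y-Y')\|\le\varepsilon,\qquad|\lambda-\lambda'|\le\varepsilon .$$
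*If $j<k$, then $\delta(G_{j+1},G_{j+1}')=O(1)$. If $j=k$, then $\sigma=\sigma'$.*

*Proof.* Put $\tau=\tau_{j+1}$. If $\tau>\varepsilon\tau_j$, then $j<k$ and $\varepsilon^2G_j\preceq G_{j+1}\preceq G_j$. The same holds for $\sigma'$, and the claim follows from $L_j=L_j'$. So assume $\tau\le\varepsilon\tau_j$.

*Step 1: a projection.* Let $R=Q+Q'$, so that $I\preceq R\preceq4I$. Let $\Pi$ be the $R$-orthogonal projection onto the subspace $H_j$ of $\sigma$. Then $\|\Pi\|\le2$, and
$$|v-\Pi v|\le|v-\Pi v|_R\le2|P_jv|\qquad(v\in\mathbb{R}^d).\tag{2}$$
By (1), $\|Y-\Pi Y\|\le8\tau$. Thus the $j$-th singular value of $\Pi Y$ is at least $\tau_j/2-8\tau\ge\tau_j/4$. Since $\dim H_j=j$, every $w\in H_j$ equals $\Pi Yz$ for some $z$ with $|z|\le4|w|/\tau_j$.

Every $v\in\mathbb{R}^d$ can be written as $Yu+\tau_jw$ with $|u|^2+|w|^2=|G_j^{-1/2}v|^2$. Applying the preceding remark to $\Pi(\tau_jw)$, we find $z\in\mathbb{R}^k$ with
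$$\Pi v=\Pi Yz,\qquad|z|\le9\,|G_j^{-1/2}v|\le15\,|L_j^{-1/2}v|.\tag{3}$$

*Step 2: new weights.* From now on sums run over $i=1,\dots,k$. Put $\nu_i'=\lambda_i+2\gamma$. Since $0$ is heavy, $\sum\lambda_i+3k\gamma\le\theta$, and in particular $|\nu'|\le1$. Applying (3) to $v=(Y'-Y)\nu'$ gives a vector $z$ with $|z|\le\gamma$. Put $\nu=\nu'+z$, $b=Y\nu$ and $b'=Y'\nu'$. Then
$$\Pi(b-b')=0,\qquad\nu_i\ge\lambda_i+\gamma,\qquad\nu_i'\ge\lambda_i'+\gamma,\qquad\sum\nu_i\le\theta,\qquad\sum\nu_i'\le\theta.\tag{4}$$

*Step 3: comparing the two empty ellipsoids.* Let $T=P_j+\dots+P_k$, and define $T'$ likewise. For $i<j$ we have $P_i=P_i'$, because $L_{i+1}=L_{i+1}'$. Hence
$$D:=Q'-Q=t\,(T-T').$$
Since $2(Q'c'-Qc)=R(c'-c)+D(c+c')$, we have
$$h'(y)-h(y)=y^TDy+(c-c')^TRy-(c+c')^TDy .$$
Using $h(y_i)=h'(y_i')=0$, we obtain
$$\begin{aligned}0&\le\sum\nu_ih'(y_i)+\sum\nu_i'h(y_i')\\&=\sum\nu_iy_i^TDy_i-\sum\nu_i'y_i'^TDy_i'+(c-c')^TR(b-b')-(c+c')^TD(b-b').\end{aligned}\tag{5}$$
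Put
$$a=4\sqrt k\,\tau,\qquad E^2=\sum\nu_i|y_i|_{T'}^2,\qquad E'^2=\sum\nu_i'|y_i'|_T^2 .$$
By (1), the vectors $y_i$, $b$ and $c$ have $T$-seminorm at most $a$. By (4) and the Cauchy–Schwarz inequality,
$$\max\big(|b|_{T'},|c|_{T'}\big)\le\sum\nu_i|y_i|_{T'}\le\sqrt\theta\,E .$$
The symmetric statements hold for $\sigma'$. We now bound the terms in the second line of (5).

- The two sums together are at most $t(2a^2-E^2-E'^2)$.
- Since $\Pi(b-b')=0$, inequality (2) bounds the third term by $4|P_j(c-c')|\,|P_j(b-b')|$. As $P_j\preceq T$, this is at most $4(a+E')^2$.
- The last term is at most $t(a+\sqrt\theta E)^2+t(a+\sqrt\theta E')^2$ in absolute value.

Dividing by $t$ and using $4/t=(1-\theta)/2$ yields
$$\frac{1-\theta}2\,(E^2+E'^2)\le5a^2+3a(E+E').$$
Therefore $E,E'=O(\tau)$. Since $\nu_i'\ge\gamma$, it follows that
$$\|P_jY'\|=O(\tau).\tag{6}$$

*Step 4: conclusion.* Let $j<k$, and let $v=Y'w$ with $|w|\le1$. Then $|L_j^{-1/2}v|\le\sqrt e$. By (3) there is a $z$ with $|z|=O(1)$ and $\Pi(v-Yz)=0$. By (1), (2) and (6), $|v-Yz|=O(\tau)$. So the image of the unit ball under $Y'$ lies in a bounded multiple of its image under $G_{j+1}^{1/2}$. Hence $G_{j+1}'\preceq O(1)\,G_{j+1}$. The reverse inequality follows by exchanging $\sigma$ and $\sigma'$.

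Let $j=k$. Then $\tau=0$, and by (6) both simplices span $H_k$. Thus $D=0$, and $b=b'$ by (4). The second line of (5) vanishes, so $h'(y_i)=0$ for all $i$. This means $\sigma=\sigma'$. □

**Corollary 6.** *Fix $x\in X$, $k\ge1$ and $K\ge2$. For a $k$-simplex $\sigma\ni x$, let $A(\sigma)$ be the set of all $Q\in\Omega$ for which $\sigma$ is critical with $x$ as a heavy vertex. Then*
$$\sum_{\sigma:\ s_1/s_k\le K}\operatorname{vol}A(\sigma)=O(\log^{k-1}K).$$

*Proof.* By Lemma 4, the simplices that contribute to the sum have $O(\log^{k-1}K)$ types. Fix a type and a symmetric matrix $Q_0$. By Observation 3 it suffices to show that $O(1)$ simplices of this type satisfy $Q_0\in A(\sigma)+M(\sigma)$.

We show by induction on $j$ that these simplices have $O(1)$ different label sequences $(L_1,\dots,L_j)$. This holds for $j=1$, since $\tau_1^2I\preceq G_1\preceq2\tau_1^2I$. Given a sequence of length $j$, the pairs $(L_j^{-1/2}Y,\lambda)$ lie in a bounded set, where $\lambda$ refers to the metric $Q_0-M(\sigma)$. So the simplices with this sequence split into $O(1)$ classes within which Lemma 5 applies to every pair. If $j<k$, each class has $O(1)$ values of $L_{j+1}$. If $j=k$, each class consists of one simplex. □

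## 5 Size Guarantees

Aspect ratios are not bounded in terms of $n$. We therefore show that a very thin simplex is rarely critical, whatever the other points are.

We use the Remez inequality of Brudnyi and Ganzburg [6]. If $V\subset\mathbb{R}^m$ is a convex body, $A\subseteq V$ has positive measure, and $f$ is a polynomial of degree at most $k$, then
$$\sup_V|f|\le\Big(\frac{4m\operatorname{vol}V}{\operatorname{vol}A}\Big)^k\sup_A|f| .$$

**Lemma 7.** *For every $k$-simplex $\sigma\ni 0$ with $k\ge1$, the set $A$ of all $Q\in\Omega$ for which $\sigma$ is critical has volume $O\big((s_k/s_1)^{1/(2k)}\big)$.*

*Proof.* Scale so that $s_1=1$, and assume that $p=\operatorname{vol}A>0$. For any $Q$, the circumcenter is $Y\lambda(Q)$, where
$$2\,Y^TQY\,\lambda(Q)=(y_i^TQy_i)_{i=1}^k .$$
By Cramer's rule $\lambda_i=f_i/f$, where $f_i$ and $f=\det(Y^TQY)/\det(Y^TY)$ are polynomials in $Q$ of degree at most $k$. We have $2^{-k}\le f\le2^k$ on $\Omega$, and hence $|f_i|\le2^k$ on $A$. The Remez inequality gives $|f_i|=O(p^{-k})$ on $\Omega$. All norms on polynomials of bounded degree are equivalent, so the same bound holds for the gradient of $f_i$. Thus, at points of $A$, the derivative of $\lambda$ has norm at most some $\kappa$ with $1\le\kappa=O(p^{-k})$.

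Fix $Q\in A$. Put $y_0=0$, $z_i=y_i-c$ and $S=\sum_{i=0}^k\lambda_iz_iz_i^T$. All $z_i$ have the same length $r=|z_i|_Q\asymp1$. Differentiate the equations $z_i^TQz_i=r^2$ with respect to $Q$ in a symmetric direction $F$. This shows that $z_i^TFz_i-2z_i^TQY\dot\lambda$ does not depend on $i$. Averaging with the weights $\lambda_i$ shows that its value is $\langle F,S\rangle$. So for every $F$ there is a vector $w$ with $|w|=O(\kappa\|F\|)$ such that
$$z^TFz=\langle F,S\rangle+z^TQYw\qquad\text{for }z\in\{z_0,\dots,z_k\}.\tag{7}$$

Let $v$ be a unit vector in the span of $\sigma$, and let superscripts denote coordinates. Applying (7) to the quadratic form $z^{(m)}\,z^TQv$ gives
$$z^{(m)}\,z^TQv=(SQv)^{(m)}+z^Tg_m,\qquad|g_m|=O(\kappa).$$
Multiply by $(Qz)^{(m)}$ and sum over $m$. Since $z^TQz=r^2$, we get
$$r^2\,z^TQv=z^TQSQv+\sum_m(Qz)^{(m)}\,z^Tg_m .$$
The last sum is a quadratic form of norm $O(\kappa)$. By (7) it agrees on $\{z_0,\dots,z_k\}$ with a constant plus $z^TQYw$, where $|w|=O(\kappa^2)$.

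Consequently the vector $r^2v-SQv-Yw$ is $Q$-orthogonal to all $z_i-z_0=y_i$. It lies in their span, so it is zero. Each $z_i$ is the image under $Y$ of a bounded vector, and hence so is $SQv$. Thus every unit vector $v$ in the span of $\sigma$ is the image under $Y$ of a vector of length $O(\kappa^2)$. This means that $1/s_k=O(\kappa^2)=O(p^{-2k})$. □

For triangles a finer shift avoids the logarithm in Corollary 6.

**Lemma 8.** *In every dimension, $\int_\Omega N_2(X,Q)\,dQ=O(n)$.*

*Proof.* A critical triangle is acute in its metric, so its largest angle lies between $\pi/3$ and $\pi/2$. Its area is therefore $\asymp\ell\cdot\operatorname{diam}\sigma$, where $\ell$ is the length of its shortest side. Hence $s_2\asymp\ell$ at each of its vertices.

Let $\varepsilon_0>0$ be a small constant, to be chosen last. By Corollary 6, the triangles with $\ell\ge\varepsilon_0\operatorname{diam}\sigma$ contribute $O(n)$. We assign every other triangle to the vertex opposite its shortest side, and show that each vertex receives a contribution of $O(1)$. Put this vertex at $0$. By Lemma 4 we may treat each value of $\tau_1$ separately, and we scale so that $\tau_1=1$. Then $|c|\asymp1$ and $\ell=|y_1-y_2|=O(\varepsilon_0)$. The constants below do not depend on $\varepsilon_0$.

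*Step 1: the shift.* Define $S$ as in the proof of Lemma 7, and put $\Lambda=\lambda_1+\lambda_2$ and $W=\lambda_1\lambda_2\ell^2/\Lambda$. Then
$$S=\frac{\lambda_0}\Lambda\,cc^T+\frac{\lambda_1\lambda_2}\Lambda\,(y_1-y_2)(y_1-y_2)^T .$$
From $\langle Q,S\rangle=|c|_Q^2$ we get $\lambda_0/\Lambda=1-O(W)$. So for small $\varepsilon_0$,
$$1/3\le\lambda_0\le1/2,\qquad\|S-cc^T\|_F=O(W).\tag{8}$$
The product of the two nonzero eigenvalues of $S$ is $\lambda_0\lambda_1\lambda_2s_1^2s_2^2\asymp W$, and the larger one is $\asymp1$. Let $w\asymp W$ be the largest power of two that does not exceed the smaller one. Round the entries of $S$ to multiples of $w/(4d)$. The resulting symmetric matrix $\hat S$ satisfies $\|S-\hat S\|_F\le w/8$.

Split the set of all $Q\in\Omega$ for which $\sigma$ is critical into pieces, according to $w$, $\hat S$ and the orthant of $c$. Translate each piece by $t_0(P-\hat S)$. Here $P$ is the orthogonal projection onto the orthogonal complement of the span of $\sigma$, and $t_0\ge768$ is a large constant. By Observation 3 it suffices to show that every matrix lies in $O(1)$ translated pieces.

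Suppose that $Q+t_0(P-\hat S)=Q'+t_0(P'-\hat S')$, that $c$ and $c'$ lie in the same orthant, and that $w\ge w'$. Put $v=c-c'$ and $\Delta=\|S-S'\|_F$. We have
$$\sum\lambda_ih'(y_i)=\langle Q',S-S'\rangle+|v|_{Q'}^2 .$$
Adding the symmetric identity and using $PS=P'S'=0$ gives
$$\sum\lambda_ih'(y_i)+\sum\lambda_i'h(y_i')+t_0\big(\langle P,S'\rangle+\langle P',S\rangle\big)+t_0\langle\hat S-\hat S',S-S'\rangle\le4|v|^2.\tag{9}$$
All terms on the left except the last are nonnegative.

*Step 2: there are $O(1)$ values of $(w,\hat S)$.* Since $c^Tc'\ge0$, we have
$$\|cc^T-c'c'^T\|_F\ge|c+c'|\,|v|/\sqrt2\ge|c|\,|v|/\sqrt2 .$$
So (8) gives $|v|=O(\Delta+w)$, and (9) gives
$$t_0\,\Delta\,(\Delta-w/4)\le O\big((\Delta+w)^2\big).$$
For large $t_0$ this forces $\Delta<w/2$. Comparing the second eigenvalues of $S$ and $S'$ yields $w'\ge w/2$, and we also have $\|\hat S-\hat S'\|_F\le w$. This leaves $O(1)$ values of $(w,\hat S)$ per orthant. It also shows that $|v|=O(w)$.

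*Step 3: each value occurs for one triangle.* Assume that $w=w'$ and $\hat S=\hat S'$. Then $\bar Q:=Q+t_0P=Q'+t_0P'$. We have $\langle P,S'\rangle\ge\lambda_0'|Pc'|^2\ge|Pv|^2/3$. So (9) implies $t_0|Pv|^2\le12|v|^2$, and hence
$$|Pv|\le|v|/8,\qquad v^T\bar Qv\le14|v|^2 .$$
Since $Pc=P'c'=0$,
$$h'(y)-h(y)=2y^T\bar Qv+t_0|Py|^2-t_0|P'y|^2 .$$
Evaluating at the vertices gives $y_i^T\bar Qv\ge0\ge y_i'^T\bar Qv$. In particular $c'^T\bar Qv\le0$. As $y_i^T\bar Q=y_i^TQ$, it follows that
$$0\le\lambda_i\,y_i^TQv\le c^T\bar Qv\le v^T\bar Qv\le14|v|^2\qquad(i=1,2).$$
On the other hand, $v^T(I-P)Qv\ge|v|^2/2-2|v||Pv|\ge|v|^2/4$. Therefore
$$|Y^TQv|\ge s_2\,|(I-P)Qv|\ge s_2|v|/4 .$$
Let $\lambda_*=\min(\lambda_1,\lambda_2)$, so that $W\le\lambda_*\ell^2$. The last two displays give
$$\lambda_*\ell\,|v|=O(|v|^2)=O(w|v|)=O(\lambda_*\ell^2|v|).$$
For small $\varepsilon_0$ this forces $v=0$. Then (9) gives $h'(y_1)=h'(y_2)=0$, and so $\sigma=\sigma'$. □

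We can now prove the main result.

**Theorem 9.** *For every set $X$ of $n\ge2$ points in $\mathbb{R}^d$,*
$$\int_\Omega N(X,Q)\,dQ=O(\Phi_d(n)).$$
*Moreover, $\int_\Omega N_k(X,Q)\,dQ$ is $O(n)$ for $k\le2$, and $O(n\log^{k-1}n)$ for $k\ge3$. The constants depend only on $d$.*

*Proof.* We have $N_0=n$, so let $k\ge1$. By Lemma 2, the integral of $N_k$ is at most the sum, over all $x\in X$ and all $k$-simplices $\sigma\ni x$, of the volumes $\operatorname{vol}A(\sigma)$ from Corollary 6.

Fix $x$ and put $K=n^{2k^2}$. By Corollary 6, the simplices of aspect ratio at most $K$ contribute $O(\log^{k-1}n)$. There are at most $n^k$ other simplices, and by Lemma 7 each contributes $O(n^{-k})$. Summing over $x$ gives $O(n\log^{k-1}n)$. For $k=2$, Lemma 8 improves this to $O(n)$.

Finally, Lemma 2 gives $N_d\le1+\sum_{k<d}N_k$ almost everywhere. So the bounds for $k\le d-1$ suffice to bound the total. □

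**Corollary 10.** *Let $X\subset\mathbb{R}^d$ be any set of $n\ge2$ points, and let $Q$ be an $\eta$-random metric. Each of the following has expectation $O(\eta^{-d(d+1)/2}\,\Phi_d(n))$:*

1. *the number of cells of the flow complex;*
2. *the size of the Čech persistence diagrams;*
3. *the maximum over $\alpha$ of the sum of the Betti numbers of $X_\alpha^Q$.*

*Proof.* By Lemma 2, each quantity is almost surely at most $N(X,Q)$. The density of $Q$ is supported in $\Omega$ and is $O(\eta^{-d(d+1)/2})$. □

## 6 Choosing a good metric

We return to a sample $X_n=\{x_1,\dots,x_n\}$ drawn independently from a measure $\mu$. At the cost of two more logarithms, almost every metric is good for all sample sizes at once.

**Theorem 11.** *Let $\mu$ be any Borel probability measure on $\mathbb{R}^d$. For almost every positive definite $Q$ there is a constant $C(\mu,Q)$ such that*
$$\mathbb{E}\,N(X_n,Q)\le C(\mu,Q)\,\Phi_d(n)\log^2n\qquad\text{for all }n\ge2 .$$

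*Proof.* Put $g(n,Q)=\mathbb{E}\,N(X_n,Q)$. By Theorem 9 and Fubini's theorem, the series
$$\sum_{m\ge1}\frac{g(2^m,Q)}{m^2\,\Phi_d(2^m)}$$
has a finite integral over $\Omega$. So it converges for almost every $Q\in\Omega$, which gives the bound for powers of two.

Now let $2d\le2^m\le n<2^{m+1}$. By Carathéodory's theorem, a critical point for $X_n$ lies in the convex hull of at most $d+1$ of its nearest neighbors. It stays critical for every subsample that contains them. A uniformly chosen set of $2^m$ indices contains them with probability at least $4^{-(d+1)}$. Hence $g(n,Q)\le4^{d+1}g(2^m,Q)$. The remaining small values of $n$ are absorbed in the constant.

Countably many sets $A^T\Omega A$, with $A$ invertible, cover the positive definite matrices. Since $N(X,A^TQA)=N(AX,Q)$, it remains to apply the result to the image of $\mu$ under each such $A$. □

The random metric also retains the topological guarantee of [14].

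**Theorem 12.** *Let $\mu$ have compact support of reach $\rho>0$, and let $0<\alpha<\rho/3$. Let $Q$ be an $\eta$-random metric that is independent of the sample. Then the $\alpha$-flow complex of $X_n$ in the metric $Q$ has $O(\eta^{-d(d+1)/2}\,\Phi_d(n))$ cells in expectation, uniformly in $\mu$ and $\alpha$. With probability tending to one, $\operatorname{supp}(\mu)$ is homotopy equivalent to $(X_n)_\alpha^Q$, and to a CW complex with one cell for each cell of the $\alpha$-flow complex.*

*Proof.* The size bound is Corollary 10, applied conditionally on the sample.

Put $A=Q^{1/2}$. By [12, Theorem 4.19], the set $A\operatorname{supp}(\mu)$ has reach at least
$$\frac{\rho}{\|A\|\,\|A^{-1}\|^2}\ge\frac{\rho}{2\sqrt2}>\alpha .$$
The proof of [14, Theorem 4] shows the following for a measure whose support is compact with reach larger than $\alpha$. With probability tending to one, the union of the $\alpha$-balls around the sample is homotopy equivalent to the small offsets of the support. These offsets deformation retract onto the support by nearest point projection.

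Apply this to the image of $\mu$ under $A$, and integrate over $Q$ by dominated convergence. Lemma 2 provides the CW complex. □

## 7 Examples

The following examples show the limits of the results.

**The metric has to be perturbed.** Let $d\ge4$ and $j=\lfloor d/2\rfloor$. As in Lenz's construction and in [11], take $j$ unit circles centered at the origin in mutually orthogonal planes. Let $\mu$ be uniform on their union, which is a smooth compact manifold.

Choose one sample point $p_i$ on each circle, and put $c=(p_1+\dots+p_j)/j$. For $y$ on the $i$-th circle,
$$|y-c|^2=1+\frac1j-\frac2j\,y^Tp_i .$$
So the nearest points to $c$ in the whole support are exactly $p_1,\dots,p_j$. Thus $c$ is a critical point for $Q=I$, and it lies on the medial axis. The expected number of such points is
$$n(n-1)\cdots(n-j+1)/j^j\asymp n^{\lfloor d/2\rfloor}.$$
The null set in Theorem 11 therefore cannot be omitted. The example also shows that critical points need not be sparse on the medial axis, as is assumed in the heuristic of [14, Section 5].

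**The dependence on $\eta$ is polynomial.** Place a regular $m$-gon on each of the same circles. For $Q=I$ and each choice of $p_1,\dots,p_j$, all other points satisfy $h\ge c_0/m^2$ for a constant $c_0>0$. Replacing $I$ by a metric $Q$ with $\|Q-I\|\le\eta$ changes $\lambda$ and these values of $h$ by $O(\eta)$. For small $\eta$ and a suitable $m\asymp\eta^{-1/2}$, all $m^j$ simplices therefore stay critical.

For $n\ge jm$, distant copies of this configuration give at least a constant times $n\,\eta^{-(j-1)/2}$ critical points for every such $Q$. So for $d\ge4$ some power of $1/\eta$ is necessary in Corollary 10.

**The Delaunay complex stays large.** Let $j=\lceil d/2\rceil$. Choose $2j$ affinely independent points in $\mathbb{R}^d$ and join them in pairs by $j$ lines. Place $\lfloor n/j\rfloor$ points on each line.

Let $Q$ be any metric, and choose one of the points, $p_i$, on each line. An affine function on $\mathbb{R}^d$ can be prescribed independently on the $j$ lines. So there is an affine function $f$ with $|y|_Q^2-f(y)=|y-p_i|_Q^2$ on the $i$-th line, for every $i$. The equation $|y|_Q^2=f(y)$ defines an empty $Q$-sphere that meets the point set exactly in $p_1,\dots,p_j$.

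Hence the Delaunay complex, which is the $\alpha$-complex for large $\alpha$, has at least $\lfloor n/j\rfloor^{\lceil d/2\rceil}$ simplices in *every* metric. By Corollary 10, the flow complex of the same points has near-linearly many cells in expectation for fixed $\eta$.

## 8 Conclusions

In fixed dimension, one random linear map from a fixed small neighborhood of the identity reduces the number of critical points of any point set from $O(n^{\lceil d/2\rceil})$ to near-linear in expectation. In three dimensions it reduces a quadratic bound to a linear one. This gives the sketch of Giesen, Kühne and Laue a size guarantee in the same generality as their topological guarantee. It also shows that the flow complex can be smaller than the $\alpha$-complex by a polynomial factor.

Our bounds count cells. They do not bound the number of incidences in the Hasse diagram, or the time needed to find the cells. We also do not know whether the logarithmic factors are needed for $d\ge4$, or what the best exponent of $\eta$ is.
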